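\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{The C\'ea Constant of the Spectral Galerkin Method\\ for Parameterized Matrix Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

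\begin{document}
\maketitle

\begin{abstract}
We study the largest ratio $C_n$ of the spectral Galerkin error to the best polynomial approximation error of degree $n$ for a linear system $A(s)x(s)=b(s)$, where $A$ is continuous and nonsingular on $[-1,1]^d$ and the weight is positive almost everywhere. For one parameter, $C_n$ has a limit, possibly infinite, that does not depend on the weight and is given by a Nehari problem. For two or more parameters, with total or tensor degree, and for a residual set of weights, we prove that $\limsup C_n=(1-\theta^2)^{-1/2}$, where $\theta$ is the minimum of $\max_s\|\mI-A(s)^{-1}\mB\|$ over constant matrices $\mB$. For each such weight, the method converges for all square integrable right hand sides if and only if one constant factor makes every $A(s)$ positive definite. Smooth weights come arbitrarily close to this constant, but product weights need not. Three examples show how the two cases differ.
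\end{abstract}

\section{Introduction}
Let $A(s)$ be a square matrix that is nonsingular for every value of the parameters $s\in[-1,1]^d$. Systems $A(s)x(s)=b(s)$ appear when a differential equation with uncertain inputs is discretized in space~\cite{Ghanem91}, and for wave and flow problems the matrix is often indefinite or nonsymmetric. The spectral Galerkin method approximates $x(s)$ by a polynomial $x_{g,n}(s)$ whose residual is orthogonal, with respect to a weight $w(s)$, to all polynomials of degree $n$.

Constantine, Gleich, and Iaccarino~\cite{CGI10} analyzed this method for one parameter, and they later treated several parameters with product weights~\cite{CGI11}. The convergence proof in~\cite{CGI10} starts from C\'ea's inequality, which we write as
\begin{equation}\label{eq:cea}
\|x-x_{g,n}\|\le C\min_{\deg p\le n}\|x-p\|.
\end{equation}
It is used there for every nonsingular analytic $A$ and every weight, with a constant attributed to the eigenvalues of $A(s)$. This needs a further hypothesis. If $A(s)$ is the plane rotation through the angle $\pi s$ and $w$ is constant, then the first Galerkin matrix is zero. We ask what the constant in \eqref{eq:cea} really is, and for which $A$ it stays bounded whatever the weight.

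It is known that the projection can damage a nonsymmetric problem. Sonday et al.~\cite{Sonday11} located the eigenvalues of the Galerkin matrix through numerical ranges. Pulch and Augustin~\cite{Pulch19} restored stability by a parameter-dependent change of variables, and Lee, Carlberg, and Elman~\cite{Lee18} replaced the projection by least squares. Mugler and Starkloff~\cite{Mugler13} found divergence for coefficients that are not uniformly bounded. The closest converse results are abstract. A Galerkin method in a complex Hilbert space converges for \emph{every} asymptotically dense sequence of subspaces only if the operator is coercive up to a compact term~\cite{Markus74,Gohberg74}. Chandler-Wilde and Spence~\cite{CWS22} showed that the bad subspaces can be interleaved with a given nested sequence. Helton, Klep, McCullough, and Vol\v{c}i\v{c}~\cite{HKMV21} characterized, by a semidefinite multiplier, the linear pencils that remain nonsingular under \emph{all} matrix substitutions from the interior of a free spectrahedron. These arguments choose the subspaces or the matrices freely. In a spectral method the subspaces are fixed, and only a scalar weight is free.

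We show that for $d\ge2$ the weight alone is enough. A generic weight, in the sense of Baire category, produces along a sequence of degrees the worst constant that any space of scalar basis functions could produce. It does so for all continuous nonsingular $A$ at once. That constant is the solution of a convex problem, and it is finite exactly when a constant factor makes $A(s)$ positive definite. The weights that we construct describe dependent parameters and are not bounded away from zero. For $d=1$ the answer is different, because the limit of the constant is the same for all weights that are positive almost everywhere. To our knowledge neither formula has appeared before.

Section~\ref{sec:problem} fixes the problem, and section~\ref{sec:constant} relates the constant to preconditioning. We treat one parameter in section~\ref{sec:one} and several parameters in section~\ref{sec:several}, which contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:examples} gives three examples. Table~\ref{tab:notation} collects the notation.

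\begin{table}[ht]
\centering
\caption{Notation. The index $n$ is the degree, which is one less than the index in~\cite{CGI10}.}
\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$\Omega$ & the cube $[-1,1]^d$, with points $s=(s_1,\dots,s_d)$\\
$\mB$, $\vv$ & a constant matrix and a constant vector\\
$\|\mB\|$, $|\vv|$ & the spectral norm and the Euclidean norm\\
$\|A\|_\infty$ & the maximum of $\|A(s)\|$ over $\Omega$\\
$\ip{f}$, $\|f\|$ & the integral and the $L^2$ norm of a function against $w$\\
$T_K$ & the Chebyshev polynomial of degree $K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Parameterized Matrix Equations}\label{sec:problem}
A \emph{weight} is a probability density on $\Omega$ that is positive almost everywhere. Throughout the paper, $A:\Omega\to\RR^{N\times N}$ is continuous and nonsingular at every point, $b$ is square integrable against $w$, and $x=A^{-1}b$.

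The symbol $\PP_n$ denotes either the polynomials of total degree at most $n$, or those of degree at most $n$ in each variable (tensor degree). All results hold for both choices unless we say otherwise. Let $P_n$ be the orthogonal projection onto $\PP_n^N$. The Galerkin approximation $x_{g,n}\in\PP_n^N$ solves $P_n(Ax_{g,n}-b)=0$. If $\boldsymbol{\pi}$ lists an orthonormal basis of $\PP_n$, the matrix of this system is $\mG_n=\ip{\boldsymbol{\pi}\boldsymbol{\pi}^T\otimes A}$.

\begin{definition}
The C\'ea constant $C_n(A,w)$ is the smallest $C$ for which \eqref{eq:cea} holds for all $b$. It is $\infty$ if $\mG_n$ is singular.
\end{definition}

We call a real matrix positive definite or semidefinite if its symmetric part is.

\begin{definition}
The function $A$ is \emph{coercive} if there is a constant $\mM$ such that $\mM A(s)$ is positive definite for all $s$. It is \emph{totally noncoercive} if no constant $\mM\neq0$ makes $\mM A(s)$ positive semidefinite for all $s$.
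\end{definition}

The first property is $T$-coercivity~\cite{Ciarlet12} with an operator $T$ that does not depend on the parameters.

\section{The Galerkin Error Constant}\label{sec:constant}
We first write $C_n$ in terms of an angle. We then bound the angle and pass to the dual of the bound.

\subsection{Angles Between Subspaces}
Define
\begin{equation}\label{eq:thetan}
\theta_n(A,w)=\max_{0\ne q\in\PP_n^N}\ \min_{p\in\PP_n^N}\frac{\|A^Tq-p\|}{\|A^Tq\|}.
\end{equation}
This makes sense for any nonzero $w\ge0$ in $L^1$, and it is unchanged when $w$ is scaled. It is continuous in $w$ for the $L^1$ norm, since it is computed from finitely many integrals and the Gram matrices of $\PP_n^N$ and $A^T\PP_n^N$ are nonsingular. The next lemma is a form of the identity of Xu and Zikatanov~\cite{Xu03}.

\begin{lemma}\label{lem:angle}
We have $C_n=(1-\theta_n^2)^{-1/2}$. If $\mG_n$ is nonsingular, then
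\begin{equation}\label{eq:sigma}
\|A^{-1}\|_\infty^{-1}\le C_n\,\sigma_{\min}(\mG_n)\le\|A\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
The spaces $U=\PP_n^N$ and $V=A^TU$ have the same dimension. Choose orthonormal bases $\{u_i\}$ and $\{v_i\}$ of them with $\ip{u_i^Tv_j}=c_i\delta_{ij}$ and $c_i\ge0$. Then $\min c_i^2=1-\theta_n^2$. The Galerkin condition is $x-x_{g,n}\perp V$, so $\mG_n$ is nonsingular exactly when all $c_i>0$. In that case, with $y=x-P_nx$,
\[
x_{g,n}-P_nx=\sum_i c_i^{-1}\ip{y^T(v_i-c_iu_i)}u_i .
\]
The functions $v_i-c_iu_i$ lie in $U^\perp$, are mutually orthogonal, and have squared norms $1-c_i^2$. Hence $\|x_{g,n}-P_nx\|^2\le\max_i(c_i^{-2}-1)\|y\|^2$, with equality for some $y\neq0$. Adding $\|y\|^2$ gives the formula. Finally, $1/C_n$ is the minimum of $\|P_nA^Tq\|/\|A^Tq\|$ and $\sigma_{\min}(\mG_n)$ is the minimum of $\|P_nA^Tq\|/\|q\|$, which gives \eqref{eq:sigma}.
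\end{proof}

\subsection{Constant Preconditioners}
The quality of the best constant approximation to $A$ is measured by
\begin{equation}\label{eq:theta}
\theta(A)=\min_{\mB\in\RR^{N\times N}}\ \max_{s\in\Omega}\|\mI-A(s)^{-1}\mB\|\;\le\;1 .
\end{equation}

\begin{lemma}\label{lem:upper}
For all $n$ and $w$, we have $\theta_n(A,w)\le\theta(A)$. Moreover, $\theta(A)<1$ if and only if $A$ is coercive.
\end{lemma}

\begin{proof}
Take $p=\mB^Tq$ in \eqref{eq:thetan}, so that $A^Tq-p=(\mI-A^{-1}\mB)^TA^Tq$. This proves the bound. If $\|\mI-A^{-1}\mB\|_\infty<1$, then $A^{-1}\mB$ is positive definite, and so is its inverse $\mB^{-1}A$. If $\mM A$ is positive definite, then so is $A^{-1}\mM^{-1}$, and $\mB=\varepsilon\mM^{-1}$ gives $\theta(A)<1$ for small $\varepsilon>0$.
\end{proof}

The proof uses nothing about polynomials. The same bound holds for any finite dimensional space of scalar basis functions.

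\subsection{Configurations}
A \emph{configuration} consists of points $s^1,\dots,s^m\in(-1,1)^d$ with distinct first coordinates and vectors $\vv_1,\dots,\vv_m\in\RR^N$, not all zero. Write $\mathbf{A}_j=A(s^j)$. The \emph{value} $t\geq0$ of the configuration is given by
\begin{equation}\label{eq:value}
t^2=\min_{\mB}\ \sum_j|\mathbf{A}_j^T\vv_j-\mB^T\vv_j|^2\Big/\sum_j|\mathbf{A}_j^T\vv_j|^2 .
\end{equation}

\begin{lemma}\label{lem:dual}
There are configurations with values arbitrarily close to $\theta(A)$. If $A$ is totally noncoercive, then there is a configuration with $m\le2N^2$ whose matrices $\mathbf{A}_j\vv_j\vv_j^T$ generate $\RR^{N\times N}$ as a convex cone, and there is a configuration with value $1$.
\end{lemma}

\begin{proof}
The set $\Sigma=\{(s,\vv):|A(s)^T\vv|=1\}$ is compact, and
\[
\theta(A)^2=\min_{\mB}\max_\mu\int_\Sigma|A(s)^T\vv-\mB^T\vv|^2\,d\mu ,
\]
where $\mu$ runs over probability measures. The integral is convex in $\mB$ and linear in $\mu$, so the minimax theorem lets us exchange the two operations. Only finitely many moments of $\mu$ enter, so by Carath\'eodory's theorem some maximizer has finite support. Absorb the square roots of its masses into the vectors. Then \eqref{eq:value} equals $\theta(A)^2$. For fixed vectors, \eqref{eq:value} is continuous in the points, because its numerator is the squared distance to a fixed subspace. A small displacement of the points proves the first claim.

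Let $A$ be totally noncoercive. Since $\operatorname{tr}(\mM A(s)\vv\vv^T)=\vv^T\mM A(s)\vv$, the matrices $A(s)\vv\vv^T$ lie in no closed half-space through the origin. They therefore generate $\RR^{N\times N}$ as a cone, and by Steinitz's theorem at most $2N^2$ of them do so~\cite{Davis54}. This property survives a small displacement of the points.

It follows that $\sum c_j\mathbf{A}_j\vv_j\vv_j^T=0$ for some $c_j>0$. The linear map $\mY\mapsto\sum c_j\mathbf{A}_j\mY\vv_j\vv_j^T$ annihilates $\mI$, so its adjoint annihilates some $\mY\ne0$. The vectors $\vv_j'=\sqrt{c_j}\,\mY\vv_j$ are not all zero, because the $\vv_j$ span $\RR^N$. They satisfy $\sum\mathbf{A}_j^T\vv_j'(\vv_j')^T=0$, so their value is $1$.
\end{proof}

\section{One Parameter}\label{sec:one}
Let $d=1$. We use three classical results.
\begin{itemize}
\item For any weight, the diagonal entries of the Jacobi matrix tend to $0$ and the off-diagonal entries tend to $1/2$ (Rakhmanov~\cite{Rakhmanov83}).
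\item If a matrix function $f$ on the unit circle and its inverse are bounded, then $f^*f=h^*h$ for some $h$ with $h^{\pm1}\in H^\infty$ (Wiener and Masani~\cite{Wiener57}).
\item Let $P_-$ be the projection onto the negative powers of $z$. For a bounded matrix function $u$, the Hankel operator $y\mapsto P_-(uy)$ on $H^2$ has norm $\min_{g\in H^\infty}\|u-g\|_\infty$ (Nehari and Page, see~\cite{Peller03}).
\end{itemize}
Here $H^2$ and $H^\infty$ are the Hardy spaces of vector and matrix functions. Expressing an angle between subspaces as an $H^\infty$ problem is an idea from control theory~\cite{Georgiou88}.

\begin{theorem}[Error Constant for One Parameter]\label{thm:one}
Let $d=1$. For every weight, $C_n(A,w)\to(1-\theta_+^2)^{-1/2}$, where
\begin{equation}\label{eq:nehari}
\theta_+=\min_{B\in H^\infty}\ \operatorname*{ess\,sup}_{|z|=1}\|\mI-A(\operatorname{Re}z)^{-1}B(z)\| .
\end{equation}
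The limit is finite if and only if the Toeplitz operator $\mathcal{T}y=fy-P_-(fy)$ with symbol $f(z)=A(\operatorname{Re}z)^T$ is injective on $H^2$.
\end{theorem}

\begin{proof}
Allowing complex coefficients does not change \eqref{eq:thetan}. Let $U_n$ be the isometry that sends the orthonormal polynomial $\pi_k$ to $z^{n-k}$ for all $k\ge0$, and put $F_n=U_nA^TU_n^*$. On $H^2$, define $H_ny=P_-F_ny$ and $Hy=P_-(fy)$. Then $\theta_n$ is the maximum of $\|H_ny\|/\|F_ny\|$ over vector polynomials $y(z)\neq0$ of degree at most $n$.

Suppose that $A$ is a polynomial. Then $F_n$ has fixed bandwidth, and by Rakhmanov's theorem its entries converge to those of multiplication by $f$. So $F_n\to f$ and $F_n^*\to f^*$ strongly. The matrices of $H_n$ and $H$ vanish outside a fixed finite corner, so $H$ is compact and $\|H_n-H\|\to0$. Since $F_n$ is linear in $A$ and $\|F_n\|\le\|A\|_\infty$, these limits and the compactness extend to continuous $A$.

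Let $\tau=\sup\|Hy\|/\|fy\|$ over $0\ne y\in H^2$. Testing with a fixed polynomial $y$ gives $\liminf\theta_n\ge\tau$. Next take maximizers $y_n$ with $\|F_ny_n\|=1$. They are bounded, so along a subsequence that realizes $\limsup\theta_n$ they have a weak limit $y$. Then $F_ny_n\to fy$ weakly, so $\|fy\|\le1$, while $H_ny_n\to Hy$ in norm. Hence $\limsup\theta_n=\|Hy\|\le\tau$. The same argument shows that a positive supremum $\tau$ is attained. Since $\|fy\|^2=\|\mathcal{T}y\|^2+\|Hy\|^2$, we have $\tau=1$ exactly when $\mathcal{T}$ has a null vector.

Finally write $f^*f=h^*h$, so that $u=fh^{-1}$ is unitary and $\|fy\|=\|hy\|$. Then $\tau$ is the norm of the Hankel operator of $u$, and
\[
\tau=\min_{g\in H^\infty}\|u-g\|_\infty=\min_{g\in H^\infty}\|\mI-ghf^{-1}\|_\infty .
\]
Substituting $B=(gh)^T$ gives $\tau=\theta_+$. Now apply Lemma~\ref{lem:angle}.
\end{proof}

The criterion for finiteness is the one that the theory of finite sections leads one to expect~\cite{Gohberg74}. It can fail. For $A(s)=\left[\begin{smallmatrix}1&2s\\2s&4s^2-1\end{smallmatrix}\right]$ and $y=(-z,1)^T$, we find $fy=(z^{-1},z^{-2})^T$. However, failure is exceptional.

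\begin{corollary}\label{cor:one}
Let $d=1$ and let $A$ be analytic on $[-1,1]$. For all but finitely many $\rho\in[0,1]$, the C\'ea constants of $A(\rho s)$ have a finite limit for every weight.
\end{corollary}

\begin{proof}
The operators $\mathcal{T}$ depend analytically on $\rho$ in a connected complex neighborhood of $[0,1]$. They are Fredholm, since their symbols are continuous and nonsingular, and they are invertible at $\rho=0$. By the analytic Fredholm theorem they are invertible outside a discrete set.
\end{proof}

\section{Several Parameters}\label{sec:several}
In this section $d\ge2$. We show that the analytic function $B(z)$ in \eqref{eq:nehari} must now be replaced by a constant, so that Lemma~\ref{lem:upper} is sharp. The idea is that large masses in the weight force polynomials to nearly vanish at chosen points. We first show that such zeros can imitate any configuration. We then reproduce their effect at high degrees with very little mass.

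\subsection{Prescribing Values by Prescribing Zeros}

\begin{lemma}\label{lem:zeros}
Take a configuration with $m$ points and a degree $k\ge m+N-1$. There are a finite set $Z\subset(-1,1)^d$ and $\phi\in\PP_k^N$ such that $\phi(s^j)=\vv_j$ for all $j$, and the components of $\phi$ form a basis of $\{p\in\PP_k:p=0\text{ on }Z\}$.
\end{lemma}

\begin{proof}
We may increase $m$ by adding points with $\vv_j=0$. Let $\xi_j$ be the first coordinate of $s^j$, and let $\omega(s_1)=\prod_j(s_1-\xi_j)$.

\emph{Tensor degree.} Arrange that $m=k$. Choose a set $W\subset(-1,1)$ of $k+1$ numbers, none of which is a coordinate of any $s^j$. Let $\ell_1,\ell_2,\dots$ be the Lagrange basis in $(s_2,\dots,s_d)$ for the grid $W^{d-1}$. There are at least $N$ of these functions, and none vanishes at any $s^j$. For $a\le N$ choose $h_a(s_1)$ of degree less than $k$ with $h_a(\xi_j)\ell_a(s^j)=(\vv_j)_a$. For small $\varepsilon>0$, the polynomial $g_a=\omega/\varepsilon+h_a$ has $k$ simple zeros in $(-1,1)$. Put $\phi_a=g_a\ell_a$.

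On the line in direction $s_1$ through the $a$th grid point, let $Z$ consist of the zeros of $g_a$ if $a\le N$, and of any $k+1$ points otherwise. A polynomial $\sum p_a(s_1)\ell_a$ in $\PP_k$ vanishes on $Z$ exactly when $p_a$ is a multiple of $g_a$ for $a\le N$ and $p_a=0$ for $a>N$.

\emph{Total degree.} Arrange that $m=k-N+1$, and first let $d=2$. Choose $N$ lines $L_a=0$ that cross the square from its left side to its right side and meet pairwise in its interior. Take them in general position, so that no three are concurrent, none contains any $s^j$, and no two meet on a line $s_1=\xi_j$. Let $Y$ consist of $j$ interior points on the line $s_1=\xi_j$ for each $j$, different from $s^j$ and off the lines $L_a=0$.

A polynomial of degree less than $m$ that vanishes on $Y$ is zero, as we see by dividing out $s_1-\xi_m,\dots,s_1-\xi_1$ in turn. (This is the classical Berzolari--Radon construction.) For the same reason, $Y$ together with the points $s^j$ and one point on a new vertical line is unisolvent for degree $m$. So there are $h_a$ of degree at most $m$ with
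\[
h_a=0\text{ on }Y,\qquad h_a(s^j)\prod_{a'\ne a}L_{a'}(s^j)=(\vv_j)_a .
\]
Put $\phi_a=(\omega/\varepsilon+h_a)\prod_{a'\ne a}L_{a'}$. For small $\varepsilon$, the restriction of $\phi_a$ to the line $L_a=0$ has degree $k$ and has $k$ distinct zeros inside the square. These are the $N-1$ crossings and $m$ points close to the lines $s_1=\xi_j$. Let $Z$ consist of these zeros, for all $a$, together with $Y$. Each $\phi_a$ vanishes on $Z$. The $\phi_a$ are independent, since $\phi_a$ vanishes identically on every line but the $a$th.

Suppose that $p\in\PP_k$ vanishes on $Z$. On the $a$th line, $p=c_a\phi_a$ for a constant $c_a$. Hence $p-\sum c_a\phi_a=h\prod L_a$, where $h$ has degree less than $m$ and vanishes on $Y$. So $h=0$. If $\deg p<k$, then every $c_a$ is zero, and $p=0$.

For $d>2$, apply this construction to the first two coordinates and replace $Z$ by $Z\times W^{d-2}$, where $W\subset(-1,1)$ has $k+1$ points. Expand a polynomial that vanishes on this set in the monomials of $s_3,\dots,s_d$. Every coefficient vanishes on $Z$. The coefficients of the nonconstant monomials have degree less than $k$, so they are zero.
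\end{proof}

\subsection{Raising the Degree}
At degree $n$ there are of order $n^d$ basis polynomials, but we will control only those that concentrate along finitely many lines. This is why the perturbation below can be small.

\begin{proposition}\label{prop:raise}
For a configuration with value $t$, there is a finite set $X\subset(-1,1)$ with the following property. Let $\Omega_X=((-1,1)\setminus X)^d$, and let $w_0\ge0$ be integrable and vanish outside a compact subset $E$ of $\Omega_X$. Then along some sequence of degrees $n\to\infty$ there are nonzero functions $0\le\eta_n\in C_c^\infty(\Omega_X)$, which tend to zero uniformly with each derivative, such that
\[
\liminf\theta_n(A,w_0+\eta_n)\ge t .
\]
\end{proposition}

\begin{proof}
Scale the vectors so that $\sum|\mathbf{A}_j^T\vv_j|^2=1$, and fix $k$, $Z$, and $\phi$ from Lemma~\ref{lem:zeros}. Choose $X$ with at least $k+1$ elements so that the grid $\Gamma=X^d$ contains $Z$ and all $s^j$. By Dirichlet's theorem on simultaneous approximation, applied to the angles $\arccos\xi$ for $\xi\in X$, there are infinitely many $K$ with $|T_K|\ge1/2$ on $X$. We let $K\to\infty$ through these integers and put $n=K+k$. No constant below depends on $K$.

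Let $D=\{1\}$ for total degree and $D=\{1,\dots,d\}$ for tensor degree, and set
\[
\chi(s)=\prod_{i\in D}T_K(s_i)\in\PP_K .
\]
Then $2^{-d}\le|\chi|\le1$ on $\Gamma$. Let $Z_K$ consist of $Z$ and of all points obtained from a point of $\Gamma$ by replacing one coordinate $s_i$, $i\in D$, with a zero of $T_K$. This set has $O(K)$ points, and $\chi\phi$ vanishes on it. Since $d\ge2$, every point of $Z_K$ has a coordinate in $X$.

\emph{Step 1: polynomials that are small on $Z_K$.} We claim that for each $p\in\PP_n^N$ there is a matrix $\mB$ with
\begin{equation}\label{eq:rigid}
\Big(\sum_j\Big|\frac{p(s^j)}{\chi(s^j)}-\mB^T\vv_j\Big|^2\Big)^{1/2}\le C\log K\,\max_{Z_K}|p| .
\end{equation}
It suffices to treat one component, so let $p$ be scalar and put $\delta=\log K\max_{Z_K}|p|$. When a univariate polynomial is divided by $T_K$, the remainder is its interpolant at the zeros of $T_K$. The Lebesgue constant of these points is $O(\log K)$~\cite{Trefethen13}. So on each line through a point of $\Gamma$ in a direction $i\in D$, the remainder of $p$ is $O(\delta)$ on $[-1,1]$.

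For total degree, the quotient $p_1$ of $p$ by $T_K(s_1)$ lies in $\PP_k$, and
\begin{equation}\label{eq:quot}
p/\chi=p_1+O(\delta)\quad\text{on }\Gamma .
\end{equation}
For tensor degree, let $I_i$ be interpolation in $s_i$ at $k+1$ fixed points of $X$, acting on functions on $\Gamma$. On each grid line $p/\chi$ is within $O(\delta)$ of a polynomial of degree at most $k$, so $(1-I_i)(p/\chi)=O(\delta)$. Since $1-I_1\cdots I_d=\sum_iI_1\cdots I_{i-1}(1-I_i)$, equation \eqref{eq:quot} holds with $p_1=I_1\cdots I_d(p/\chi)\in\PP_k$.

In both cases $p_1=O(\delta)$ on $Z$. By Lemma~\ref{lem:zeros}, the maximum modulus on $Z$ is a norm on the quotient of $\PP_k$ by the components of $\phi$. So $p_1$ is within $O(\delta)$ of a combination of these components. Evaluating at the points $s^j$ gives \eqref{eq:rigid}.

\emph{Step 2: a polynomial that is small on $E$.} Choose $0<r<1$ with $E\subset[-r,r]^d$. Define $0<\tau'<\tau$ by $r\cosh\tau=1$ and $\sinh\tau'=r\sinh\tau$, and fix $\gamma\in(\tau'/\tau,1)$. The ellipse with foci $\pm r$ and semi-axes $r\cosh\tau$, $r\sinh\tau$ lies in the closed ellipse with foci $\pm1$ and semi-axes $\cosh\tau'$, $\sinh\tau'$, where $|T_K|\le e^{K\tau'}$. Bernstein's estimate for Chebyshev series~\cite[Theorem 8.2]{Trefethen13}, scaled to $[-r,r]$, gives a polynomial $R_K$ of degree at most $\gamma K$ with
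\[
|T_K-R_K|\le Ce^{-(\gamma\tau-\tau')K}\quad\text{on }[-r,r].
\]
Put $\chi_0=\prod_{i\in D}R_K(s_i)$. On $E$, this function is bounded and $\chi-\chi_0$ is exponentially small in $K$. On $\Omega$ we have $|\chi_0|\le C^K$, by Chebyshev's bound for the growth of a polynomial outside an interval.

We spend the remaining $(1-\gamma)K$ degrees on a cutoff. Let $u$ be a positive multiple of $\prod_{i=1}^d\prod_{\xi\in X}(s_i-\xi)^2$ with $u\le1$ on $\Omega$, and choose $a>0$ with $u\ge2a$ on $E$. With $l=\lfloor(1-\gamma)K/(2d|X|)\rfloor$, define
\[
g=\sum_{al\le\nu\le l}\binom{l}{\nu}u^\nu(1-u)^{l-\nu},\qquad q=(\chi-g\chi_0)\phi\in\PP_n^N .
\]
Then $0\le g\le2^lu^{al}$ on $\Omega$. Hoeffding's bound for the binomial distribution gives $0\le1-g\le e^{-2a^2l}$ on $E$. Since $\chi-g\chi_0=(\chi-\chi_0)+(1-g)\chi_0$, there is $c>0$ with
\begin{equation}\label{eq:small}
|q|\le Ce^{-2cK}\quad\text{on }E .
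\end{equation}

Now let $z$ be one of the points $s^j$ or a point of $Z_K$, and let $h\in(0,K^{-4})^d$. Since $|T_K'|\le K^2$, the zeros of $T_K$ are at distance at least $1/(2K^2)$ from $X\cup\{\pm1\}$. So $z+h\in\Omega_X$ for large $K$. Because $z$ has a coordinate in $X$, we have $u(z+h)=O(K^{-8})$, and hence $(g\chi_0)(z+h)$ decays faster than any exponential in $K$. The gradient of $\chi\phi$ is $O(K^2)$ on $\Omega$. Therefore
\begin{equation}\label{eq:near}
q(z+h)=\chi(z)\phi(z)+O(K^{-2}),
\end{equation}
uniformly in $z$ and $h$.

\emph{Step 3: the perturbation.} Take a probability density $\zeta\in C_c^\infty((0,1)^d)$, put $\zeta_K(h)=K^{4d}\zeta(K^4h)$, and define
\[
\eta_n(s)=e^{-2cK}\Big(\sum_j\frac{\zeta_K(s-s^j)}{\chi(s^j)^2}+K\sum_{z\in Z_K}\zeta_K(s-z)\Big).
\]
This function has compact support in $\Omega_X$, and each of its derivatives is bounded by $e^{-2cK}$ times a power of $K$. In terms of the seminorm
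\[
[f]^2=\sum_j\Big|\frac{f(s^j)}{\chi(s^j)}\Big|^2+K\sum_{z\in Z_K}|f(z)|^2 ,
\]
we have
\begin{equation}\label{eq:average}
\int|f|^2\eta_n\,ds=e^{-2cK}\int[f(\cdot+h)]^2\,\zeta_K(h)\,dh .
\end{equation}

Put $F=\chi A^T\phi$. It vanishes on $Z_K$, and $[F]=1$. By \eqref{eq:near} and the continuity of $A$, we have $[(A^Tq)(\cdot+h)-F]\to0$ uniformly in $h$. For any $p\in\PP_n^N$, equations \eqref{eq:value} and \eqref{eq:rigid} and the Cauchy--Schwarz inequality give
\[
t\le\Big(\sum_j\Big|\mathbf{A}_j^T\vv_j-\frac{p(s^j)}{\chi(s^j)}\Big|^2\Big)^{1/2}+C\log K\max_{Z_K}|p|
\le\Big(1+\frac{C^2\log^2K}{K}\Big)^{1/2}[F-p].
\]
The space $\PP_n$ is invariant under translation. So $[(A^Tq-p)(\cdot+h)]\ge t-o(1)$, uniformly in $p$ and $h$. In the norm given by $w_0+\eta_n$, equations \eqref{eq:average} and \eqref{eq:small} now yield
\[
\min_p\|A^Tq-p\|\ge e^{-cK}(t-o(1)),\qquad\|A^Tq\|=e^{-cK}(1+o(1)).
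\]
Inserting $q$ in \eqref{eq:thetan} finishes the proof.
\end{proof}

\subsection{Error Constants}
The probability densities on $\Omega$ form a complete metric space in the $L^1$ norm. A subset is \emph{residual} if it contains a countable intersection of dense open sets.

\begin{theorem}[Error Constant for Several Parameters]\label{thm:main}
Let $d\ge2$. There is a residual set $\mathcal{R}$ of weights such that, for every $w\in\mathcal{R}$, every $N$, and every continuous nonsingular $A:\Omega\to\RR^{N\times N}$,
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}C_n(A,w)=\sup_nC_n(A,w)=\frac{1}{\sqrt{1-\theta(A)^2}} .
\end{equation}
For $w\in\mathcal{R}$, the following are equivalent.
\begin{enumerate}
\item[(i)] The function $A$ is coercive.
\item[(ii)] The matrix $\mG_n$ is nonsingular for large $n$, and $\|x-x_{g,n}\|\to0$ for every square integrable $b$.
\end{enumerate}
\end{theorem}

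\begin{proof}
Fix $A$, a number $t<\theta(A)$, and an integer $n_0$. The densities with $\theta_n(A,w)>t$ for some $n\ge n_0$ form an open set. To see that it is dense, take a configuration with value greater than $t$, and take $X$ from Proposition~\ref{prop:raise}. The set $\Omega_X$ has full measure, so any density is close to its restriction $w_0$ to a compact subset of $\Omega_X$. For a large $n$ from the proposition, the normalization of $w_0+\eta_n$ is close to the given density and belongs to the open set. With Lemma~\ref{lem:upper}, this also shows that $\theta(A)=\sup_{n,w}\theta_n(A,w)$.

The measure of $\{w>0\}$ equals $\sup_l\int\min(1,lw)\,ds$, so it is lower semicontinuous in $w$. Hence the densities that are positive almost everywhere form a residual set. Let $\mathcal{R}$ be its intersection with the open sets above, where $t$ is rational, $n_0$ and $N$ are arbitrary, and $A$ runs through a countable dense family. Then \eqref{eq:main} holds for this family.

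If $\|A^{-1}(A'-A)\|_\infty\le\delta$, then the unit vectors in the directions of $A^Tq$ and $(A')^Tq$ differ by at most $2\delta$. So $|\theta_n(A,w)-\theta_n(A',w)|\le2\delta$ for all $n$ and $w$, and taking suprema gives $|\theta(A)-\theta(A')|\le2\delta$. Thus \eqref{eq:main} extends to all $A$.

Statement (i) implies (ii) by Lemmas~\ref{lem:angle} and~\ref{lem:upper} and the density of polynomials. If (ii) holds, the maps $x\mapsto x-x_{g,n}$ are uniformly bounded for large $n$ by the Banach--Steinhaus theorem. They annihilate $\PP_n^N$, so $\limsup C_n<\infty$. By \eqref{eq:main}, $\theta(A)<1$.
\end{proof}

The effect is not caused by a lack of smoothness in the weight.

\begin{theorem}[Smooth Weights]\label{thm:smooth}
Let $d\ge2$ and $C<(1-\theta(A)^2)^{-1/2}$. There is a weight $w\in C^\infty(\Omega)$, positive outside finitely many hyperplanes, with $\limsup C_n(A,w)>C$. If $A$ is totally noncoercive, there is such a weight with $\limsup C_n(A,w)=\infty$.
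\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}, it suffices to obtain $\limsup\theta_n\ge t$ for the value $t$ of a given configuration. Choose $0\le\psi_l\in C_c^\infty(\Omega_X)$ such that the sets $\{\psi_l>0\}$ cover $\Omega_X$. Start from $w_0=0$. Given $w_{l-1}$, apply Proposition~\ref{prop:raise} to $w_{l-1}+\delta_l\psi_l$ with a small $\delta_l>0$. This gives a degree $n_l\geq l$ and a function $w_l=w_{l-1}+\delta_l\psi_l+\eta_{n_l}$ such that $\theta_{n_l}>t-1/l$ for all nonnegative functions within some $L^1$ distance $\rho_l>0$ of $w_l$. We can make $w_l-w_{l-1}$ smaller than $2^{-l}$ in $C^l$ and smaller than $2^{-l}\min_{i<l}\rho_i$ in $L^1$. The limit of the $w_l$ is then smooth, positive on $\Omega_X$, and within $\rho_l$ of each $w_l$. Its normalization is the required weight.
\end{proof}

For symmetric matrices, the method can also diverge on analytic data.

\begin{corollary}\label{cor:entire}
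Let $w\in\mathcal{R}$ and let $A$ be symmetric. Suppose that $A-\lambda\mI$ is nonsingular and not coercive for all $\lambda$ in an open interval. Then for a residual set of $\lambda$ in that interval, all Galerkin matrices of $A-\lambda\mI$ are nonsingular, and $\|x_{g,n}\|$ is unbounded for some entire right hand side.
\end{corollary}

\begin{proof}
Let $\mathcal{E}$ be the Banach space of entire functions $b=\sum\mathbf{b}_\alpha s^\alpha$ with finite norm $\sum|\mathbf{b}_\alpha|\,|\alpha|!$. Let $e_n$ be the maximum of $\|b\|_{\mathcal{E}}/\|b\|$ on $\PP_n^N$. By \eqref{eq:main} and \eqref{eq:sigma}, the eigenvalues of the symmetric matrices $\mG_n$, $n\ge n_0$, are dense in the interval for each $n_0$. So a residual set of $\lambda$ lies within $1/(ne_n)$ of an eigenvalue of $\mG_n$ for infinitely many $n$. Remove the countably many eigenvalues from this set. For the remaining $\lambda$, we take $b$ to be an eigenvector and find that the map $b\mapsto x_{g,n}$ has norm at least $n$ on $\mathcal{E}$ for infinitely many $n$. Now apply the Banach--Steinhaus theorem.
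\end{proof}

\subsection{Singular Galerkin Systems}
At a fixed degree, strictly positive polynomial weights already make the system exactly singular. The triangular reduction below follows the recursion in~\cite[Theorem 1.4]{HKMV21}.

\begin{theorem}[Solvability]\label{thm:singular}
Let $d\ge2$ and fix $n\ge2N^2+N$.
\begin{enumerate}
\item[(a)] If $A$ is totally noncoercive, then $\mG_n$ is singular for some polynomial weight that is strictly positive on $\Omega$.
\item[(b)] If $\mG_n$ is nonsingular for every such weight, then there are constant nonsingular $\mP$ and $\mQ$ such that $\mP A(s)\mQ$ is block lower triangular with positive semidefinite diagonal blocks.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take the configuration with $m\le2N^2$ from Lemma~\ref{lem:dual}. The linear map $\Phi(c)=\sum c_j\mathbf{A}_j\vv_j\vv_j^T$ is onto, and it vanishes at a vector with positive entries. So on a small ball $\|\mY\|\le\delta$ there is an affine map $c(\mY)$ with positive entries and $\Phi(c(\mY))=\mY$.

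Apply Lemma~\ref{lem:zeros} with $k=n$. Discard redundant points of $Z$ until the evaluations at $Z$ are independent on $\PP_n$. Complete the components of $\phi$ to a basis of $\PP_n$ with polynomials dual to these evaluations. In this basis, the Galerkin matrix of the measure $\sum_jc_j(\mY)\delta_{s^j}+R\sum_{z\in Z}\delta_z$ is
\[
\bmat{\mG_{11}&\mG_{12}\\ \mG_{21}&\mG_{22}+R\operatorname{diag}(A(z))_{z\in Z}},
\]
where the blocks $\mG_{ij}$ do not depend on $R$. As $R\to\infty$, the last block becomes nonsingular and its Schur complement tends to $\mG_{11}$, uniformly in $\mY$. The matrix $\mG_{11}$ sends the coefficient array $\mI$ of the vector polynomial $\phi$ to $\Phi(c(\mY))=\mY$.

Fix a large $R$. Then replace each point mass by a strictly positive polynomial density that is close to it in the weak topology. The new Schur complement sends $\mI$ to a continuous function $\Psi(\mY)$ with $\|\Psi(\mY)-\mY\|\le\delta$ on the ball. By Brouwer's theorem, $\mY\mapsto\mY-\Psi(\mY)$ has a fixed point. There $\Psi(\mY)=0$, so the Galerkin matrix is singular. Normalizing the weight does not change this.

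(b) By (a), $\mM A$ is positive semidefinite for some $\mM$ of rank $r\ge1$. Write $\mM=\mQ^{-T}\operatorname{diag}(\mI_r,0)\mP$ with $\mP$ and $\mQ$ nonsingular, and let $\tilde A=\mP A\mQ$. Then
\[
\mQ^T\mM A\mQ=\bmat{\tilde A_{11}&\tilde A_{12}\\0&0}
\]
is positive semidefinite. So $\tilde A_{12}=0$ and $\tilde A_{11}$ is positive semidefinite. The Galerkin matrices of $\tilde A$ are block triangular, so those of $\tilde A_{22}$ are nonsingular. Induction on $N$ gives the result.
\end{proof}

If the diagonal blocks in (b) are positive definite, then every $\mG_n$ is nonsingular. The condition in (b) is therefore sharp up to the difference between definite and semidefinite.

For total degree, a single positive polynomial weight can fail at all large degrees. Let $p$ be a null vector from (a) at degree $n_0$, and add an independent uniform parameter $s_{d+1}$ that enters only $b$. The product of $p$ with the Legendre polynomial of degree $n-n_0$ in $s_{d+1}$ is then a null vector at every degree $n\ge n_0$.

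\section{Examples}\label{sec:examples}
The first example compares Theorems~\ref{thm:one} and~\ref{thm:main}. The second compares independent and dependent parameters. The third shows that Theorem~\ref{thm:singular} is false for one parameter.

\subsection{A Rotation}
Let $A(s)$ be the plane rotation through the angle $\kappa s_1$, where $\kappa\ge0$. All its eigenvalues and singular values have modulus one. For $\kappa\le\pi/2$, the choice $\mB=(\cos\kappa)\mI$ gives $\theta(A)\le\sin\kappa$. Equality holds, because the values of $A$ at $s_1=\pm1$ are at distance $2\sin\kappa$. For $\kappa>\pi/2$, zero is a positive combination of three values of $A$ that span the same space as all rotations. If $\mM A$ is positive semidefinite, then the product of $\mM$ with any rotation is skew-symmetric, so $\mM=0$. Thus $A$ is totally noncoercive.

For $d=1$, the symbol $f$ is unitary, so $\lim C_n$ is the reciprocal of $\inf\|\mathcal{T}y\|/\|y\|$. A constant unitary matrix diagonalizes $f$, with entries $e^{\pm i\kappa/(2z)}e^{\pm i\kappa z/2}$. The Toeplitz operator factors in the same way, and each factor has an inverse of norm at most $e^{\kappa/2}$. Hence $\lim C_n\le e^\kappa$ for every weight and every $\kappa$.

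For $d\ge2$ and $w\in\mathcal{R}$, we have $\limsup C_n=1/\cos\kappa$ if $\kappa<\pi/2$, and $\limsup C_n=\infty$ otherwise. A second parameter destroys convergence although $A$ does not depend on it. This cannot happen for a product weight and tensor degree, where $\mG_n$ is a direct sum of copies of the one-parameter matrix.

\subsection{A Symmetric Affine Equation}
For $\kappa>1$, regard the Hermitian matrix
\[
A(s)=\bmat{0&i&\kappa s_1\\-i&0&\kappa s_2\\ \kappa s_1&\kappa s_2&1},\qquad\det A(s)=-1,
\]
as a real symmetric $6\times6$ matrix. For a product weight and tensor degree, Gauss quadrature computes $\mG_n$ exactly, as in~\cite{CGI10}. So $\mG_n$ is orthogonally similar to a direct sum of values of $A$. For small $|\lambda|$, the C\'ea constants of $A-\lambda\mI$ are then bounded over all degrees and all product weights.

Now place equal masses at the four points $\sqrt2\,\tau(\cos\varphi,\sin\varphi)$, where $0\le\tau\le1$ and $\varphi=\pi/4,3\pi/4,5\pi/4,7\pi/4$. Project onto the orthonormal functions $\sqrt2\cos(\varphi/2)$ and $\sqrt2\sin(\varphi/2)$. The parameters become
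\[
\mS_1=\frac{\tau}{\sqrt2}\bmat{1&0\\0&-1},\qquad\mS_2=\frac{\tau}{\sqrt2}\bmat{0&1\\1&0}.
\]
Eliminating the first two components of the projected matrix leaves $\mI-i\kappa^2(\mS_1\mS_2-\mS_2\mS_1)$, with eigenvalues $1\pm\kappa^2\tau^2$. So the projected matrices at $\tau=0$ and $\tau=1$ are nonsingular and have different inertia. Every real $\lambda$ near zero is therefore an eigenvalue for some $\tau$. Any such projection of a coercive function is nonsingular, so $A-\lambda\mI$ is not coercive. By Corollary~\ref{cor:entire}, for each $w\in\mathcal{R}$ there are arbitrarily small $\lambda$ and an entire $b$ whose Galerkin approximations all exist and diverge. The exact solution is analytic on $\Omega$.

\subsection{A Noncoercive Equation with One Parameter}
Let $d=1$ and
\[
A_0(s)=\bmat{s^6&-s^3\\-s^3&1}+\big(1-T_3(s)^2\big)\mI+T_3(s)\mJ,\qquad\mJ=\bmat{0&1\\-1&0}.
\]
This matrix is nonsingular. Its symmetric part is semidefinite, and it is singular only at $\xi_j=-1,-\frac12,\frac12,1$, with null vectors $\vv_j=(1,\xi_j^3)^T$. There $A_0(\xi_j)\vv_j=T_3(\xi_j)\mJ\vv_j$. With $c=(1,8,8,1)$ we compute
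\begin{equation}\label{eq:moments}
\sum_jc_jA_0(\xi_j)\vv_j\vv_j^T=0,\qquad
\sum_jc_j\xi_jA_0(\xi_j)\vv_j\vv_j^T=\mJ\bmat{-6&0\\0&15/8}.
\end{equation}
The first equation determines $c$ up to a factor.

We claim that $\sigma_{\min}(\mG_n)$ has a positive lower bound over all degrees and weights. If not, there is a sequence of weights, degrees, and polynomials $p\in\PP_n^2$ with $\|p\|=1$ and $\|P_nA_0p\|\to0$. Let $\mu$ be a weak limit of the matrix measures $pp^Tw\,ds$. Then $\int A_0\,d\mu=0$. Taking the trace shows that $\mu$ is a combination of the measures $\vv_j\vv_j^T\delta_{\xi_j}$, so it is a positive multiple of $\sum c_j\vv_j\vv_j^T\delta_{\xi_j}$. On the other hand, $sp=P_n(sp)+\mathbf{a}\pi_{n+1}$ for a vector $\mathbf{a}$, and hence
\[
\ip{sA_0pp^T}=\ip{A_0p\,\pi_{n+1}}\mathbf{a}^T+o(1).
\]
So $\int sA_0\,d\mu$ has rank at most one, contrary to \eqref{eq:moments}. This proves the claim, and a positive lower bound persists for $A_0-\varepsilon\mI$ when $\varepsilon$ is small.

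Yet $A_0-\varepsilon\mI$ is totally noncoercive for small $\varepsilon>0$. Otherwise there are multipliers $\mM_\varepsilon$ of norm one that converge to some $\mM$ along a sequence $\varepsilon\to0$. The numbers $c_j\vv_j^T\mM A_0(\xi_j)\vv_j$ are nonnegative, and their sum is zero by \eqref{eq:moments}. So the quadratic form of $\mM\mJ$ vanishes in four directions, and $\mM\mJ$ is skew-symmetric. Thus $\mM=\pm\mI$, and semidefiniteness forces $\mM=\mI$. For small $\varepsilon$ in the sequence we reach the contradiction
\[
0\le\sum_jc_j\vv_j^T\mM_\varepsilon(A_0(\xi_j)-\varepsilon\mI)\vv_j=-\varepsilon\sum_jc_j\vv_j^T\mM_\varepsilon\vv_j<0 .
\]

\section{Summary and Conclusions}
We have determined the asymptotic constant in C\'ea's inequality for a continuous nonsingular parameterized matrix in two settings. With one parameter, its limit is the same for every weight and is governed by the best analytic preconditioner on the unit circle. With two or more parameters and a generic weight, its upper limit is governed by the best constant preconditioner. In that setting the usual sufficient condition, positive definiteness up to a constant factor, is also necessary for convergence on all square integrable data. It can be tested by the convex problem \eqref{eq:theta}.

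Coercivity is not necessary for a particular weight, as the examples with product weights show. We have not determined the worst constant over product weights, or the worst asymptotic constant over continuous weights that are bounded away from zero.

\end{document}
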